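# A SHORT PROOF OF KURCYUSZ'S THEOREM ON THE METHOD OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of multipliers with unit step is considered for minimizing $\|y\|^2$ subject to $Sy=p_0$, where $S$ is a bounded linear operator between Hilbert spaces. Kurcyusz proved that the shifts generated by the method converge, for all right-hand sides and initial shifts in $\operatorname{im}S$ and all positive penalty coefficients, exactly when $\operatorname{im}S$ is closed. The convergence is then geometric. A short proof of this theorem is given, with the same constant in the rate. Necessity is obtained by applying sufficiency to the adjoint operator. Apart from elementary Hilbert space geometry, the proof needs one application of the uniform boundedness principle.

## 0. INTRODUCTION

The method of multipliers, or shifted penalty method, is due to Hestenes [4] and Powell [6]. Kurcyusz [5, Theorem 4.1] characterized the linear constraints in Hilbert space for which it always converges on the minimum norm problem. His proof inverts $S^*$ by the closed range and open mapping theorems, inverts $I+\varrho SS^*$ by the Lax-Milgram theorem, computes the iteration map and applies the contraction principle. For the converse it calls on the closed range theorem again.

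Both directions have later counterparts. Geometric rates are well known when a lower bound on $S^*$ (an inf-sup condition) is assumed; see [3], and [2] for a recent account. The closest work on the converse is that of Tan [9, Theorems 3.3 and 3.7], who relates the convergence of multipliers to their existence, and their existence to the closedness of $\operatorname{im}S$. There, too, the closed range theorem is used in both directions.

The proof below uses none of the four theorems just named, no inverse operator and no spectral theory. We prove two short implications: a closed image of $S$ makes the method converge, and convergence makes the image of $S^*$ closed. Applied to $S$ and then to $S^*$, they form a cycle:

$$\operatorname{im}S\text{ closed}\ \Rightarrow\ \text{convergence for }S\ \Rightarrow\ \operatorname{im}S^*\text{ closed}\ \Rightarrow\ \text{convergence for }S^*\ \Rightarrow\ \operatorname{im}S\text{ closed}.$$

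The individual steps are known. The derivation of (2.2) from uniform boundedness is a textbook argument [1, Theorem 2.20]. Estimate (2.3) is the usual one for the resolvent of a strongly monotone operator [7]. Testing the method on $p_0=Sx$ with $x\perp\ker S$ comes from [5] and is also used in [9]. Exchanging $S$ and $S^*$ is familiar from proofs of the closed range theorem. The contribution of this note is to make that exchange in the algorithm, so that the sufficiency part does the work of the closed range theorem. I have not found this argument in the literature.

## 1. PRELIMINARIES

Let $Y,P$ be real Hilbert spaces and $S\in\mathcal L(Y,P)$. (Complex spaces are covered by taking the real part of the scalar product.) For $p_0\in\operatorname{im}S$ consider the problem

$$\text{minimize }\|y\|^2\quad\text{subject to}\quad Sy=p_0. \tag{1.1}$$

Its Lagrangian, with shift $v\in P$ and penalty coefficient $\varrho>0$, is

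$$L(y,v)=\|y\|^2+\varrho\|Sy-v\|^2-\varrho\|p_0-v\|^2 .$$

Minimizing $L(\cdot,v)$ amounts to projecting $(0,v)$ onto the closed subspace $\{(y,Sy):y\in Y\}$ of $Y\times P$, in the norm $(\|y\|^2+\varrho\|p\|^2)^{1/2}$. Hence there is exactly one minimizer, and it satisfies $y=\varrho S^*(v-Sy)$.

The method with unit step ($\eta=1$ in [5]) starts from $v_1$, takes the minimizer $y_n$ of $L(\cdot,v_n)$ and sets $v_{n+1}=v_n+p_0-Sy_n$. Write $d_n=v_{n+1}-v_n$. Since $v_n-Sy_n=v_{n+1}-p_0$, we have

$$d_n=p_0-Sy_n,\qquad y_n=\varrho S^*(v_{n+1}-p_0),\qquad n\ge1. \tag{1.2}$$

We say that *the method converges for* $S$ if the sequence $(v_n)$ converges in norm for all $p_0,v_1\in\operatorname{im}S$ and all $\varrho>0$. As in [5], convergence refers to the shifts.

We shall use the uniform boundedness principle in its simplest form. For completeness we include the proof of Sokal [8], specialized to Hilbert space.

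**Proposition 1.1**

*A subset $E$ of a Hilbert space $H$ is bounded if $\sup_{e\in E}|\langle e,h\rangle|<\infty$ for every $h\in H$.*

**Proof.**

Otherwise choose $e_k\in E$ with $\|e_k\|\ge4^k$. Put $h_0=0$ and $h_k=h_{k-1}\pm3^{-k}e_k/\|e_k\|$, with the sign chosen so that $|\langle e_k,h_k\rangle|\ge3^{-k}\|e_k\|$. The $h_k$ converge to some $h$ with $\|h-h_k\|\le\frac12 3^{-k}$. Hence $|\langle e_k,h\rangle|\ge\frac12(4/3)^k\to\infty$, a contradiction. ∎

## 2. CONVERGENCE OF THE SHIFTED PENALTY METHOD

**Theorem 2.1** (Kurcyusz [5, Theorem 4.1])

*Let $Y,P$ be Hilbert spaces and $S\in\mathcal L(Y,P)$. The method converges for $S$ if and only if $\operatorname{im}S$ is closed. In that case there is $\varkappa>0$, depending only on $S$, such that for all $p_0,v_1\in\operatorname{im}S$ and $\varrho>0$*

$$\|v_{n+1}-v_n\|\le\frac{1}{1+\varrho\varkappa}\,\|v_n-v_{n-1}\|,\qquad n\ge2. \tag{2.1}$$

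**Proof.**

*Sufficiency.* Let $\operatorname{im}S$ be closed, and hence a Hilbert space. Every $p$ in the set $E=\{p\in\operatorname{im}S:\|S^*p\|\le1\}$ satisfies $|\langle p,Sy\rangle|=|\langle S^*p,y\rangle|\le\|y\|$ for all $y\in Y$. By Proposition 1.1 with $H=\operatorname{im}S$, the set $E$ is bounded. By homogeneity, there is $\varkappa>0$ with

$$\|S^*p\|^2\ge\varkappa\|p\|^2\qquad\forall p\in\operatorname{im}S. \tag{2.2}$$

By (1.2), $d_n\in\operatorname{im}S$ and $d_{n-1}-d_n=S(y_n-y_{n-1})=\varrho SS^*d_n$. Therefore

$$\|d_{n-1}\|\,\|d_n\|\ \ge\ \langle d_{n-1},d_n\rangle\ =\ \|d_n\|^2+\varrho\|S^*d_n\|^2\ \ge\ (1+\varrho\varkappa)\|d_n\|^2. \tag{2.3}$$

This gives (2.1). Thus $\sum\|d_n\|<\infty$, and $(v_n)$ converges.

*Necessity.* We first show that

$$\text{the method converges for }S\quad\Longrightarrow\quad\operatorname{im}S^*\text{ is closed.} \tag{2.4}$$

Take $x\in(\ker S)^\perp$ and run the method with $p_0=Sx$, $v_1=0$ and any $\varrho>0$. Let $v_n\to v$. Then $d_n\to0$, so by (1.2) the vector $y=\lim y_n=\varrho S^*(v-p_0)$ satisfies $Sy=Sx$. Thus $x-y\in\ker S$. Also $x-y\in(\ker S)^\perp$, because $\operatorname{im}S^*\subset(\ker S)^\perp$. Hence $x=y\in\operatorname{im}S^*$. So $\operatorname{im}S^*$ equals the closed subspace $(\ker S)^\perp$, which proves (2.4).

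Sufficiency and (2.4) hold for every bounded operator between Hilbert spaces, in particular for $S^*\in\mathcal L(P,Y)$. Suppose the method converges for $S$. By (2.4), $\operatorname{im}S^*$ is closed. By sufficiency, the method converges for $S^*$. By (2.4) applied to $S^*$, the space $\operatorname{im}S^{**}=\operatorname{im}S$ is closed. ∎

The proof gives (2.1) for every $\varkappa$ satisfying (2.2). For $S\ne0$ the largest such number is

$$\varkappa=\inf\{\|S^*p\|^2:\ p\in\operatorname{im}S,\ \|p\|=1\}.$$

This is the constant $\|S^{*-1}\|^{-2}$ of [5], where $S^*$ is regarded as a map from $\operatorname{im}S$ onto $\operatorname{im}S^*$.

Whenever the shifts converge, the $y_n$ converge to the solution of (1.1). Indeed, by (1.2) they have a limit $y\in\operatorname{im}S^*$ with $Sy=p_0$. Every feasible point has the form $y+z$ with $z\in\ker S$, and $\|y+z\|^2=\|y\|^2+\|z\|^2$.

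## 3. CONCLUSIONS

Kurcyusz's characterization has been proved in full, with its original rate, from the two identities (1.2). Taking differences in them and using the lower bound (2.2) gives the rate. Taking limits in them shows that $\operatorname{im}S^*$ is closed. Repeating these two steps for the adjoint gives necessity. The closed range theorem for bounded operators between Hilbert spaces, on which the original proof relies twice, now follows from the same cycle of implications.
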